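# On Which Interconnections Does Averaging Couple Electricity Markets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected electricity markets can be coordinated by letting each operator quote phase angles and locational marginal prices at its boundary buses. Garcia, Khatami, Eksin and Sezer average successive quotes with diminishing weights, and state that the averages converge to the joint DC optimal power flow. We determine the interconnections on which this is true. With tieline limits set aside, their rule converges for all system data if and only if every tieline ends at the reference bus. Some choice of inertial weights works if and only if the reference bus is the only boundary bus of its area and no area has two disjoint tielines. The reference bus, a mere convention in the joint problem, can decide the outcome. Without congestion, it suffices that this bus carry more than half of the system's price responsiveness. One half is sharp, and on some networks every choice of reference diverges. Finally, the same quotes suffice on every interconnection, congested or not, if angles are corrected by price mismatches and prices by angle mismatches.

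## 1 Introduction

Neighboring power systems are usually run by separate operators, each of which keeps its network model and supply curves to itself. The operators can still look for the jointly optimal dispatch by exchanging two numbers per boundary bus. Each takes the angles and prices at the far ends of its tielines as given, clears its own market, and quotes the resulting angles and prices at the near ends. Garcia, Khatami, Eksin and Sezer [1] build a market coupling mechanism on this exchange. They add *inertia*: the values posted for the next round are weighted averages of the current values and the new quotes. Their Theorem 1 states that the averages always converge to the optimum, and their incentive results rest on it.

In this paper we ask on which interconnections averaging works. The general statement is false, since a five-bus system violates it for all costs and step sizes (Section 6.1). We characterize the arrangements of tielines on which the rule of [1] always converges, and those on which any inertial rule does (Theorem 1). The second characterization allows weights that vary by bus and are chosen with full knowledge of the private data.

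Both characterizations involve the reference bus, so we next ask whether a good choice of reference restores convergence when there is no congestion. We give a sharp sufficient condition, and show that a good reference need not exist (Theorem 2).

In the last part of the paper we keep the quotes and change the update. The resulting design converges globally on every interconnection and also prices tieline capacity (Theorem 3).

## 2 Literature Review

Without inertia, the exchange above is the method of Bakirtzis and Biskas [2], a case of optimality condition decomposition. Conejo, Nogales and Prieto [3] prove local convergence of that decomposition under a spectral radius condition involving the data of all areas. Shin, Anitescu and Zavala [4] obtain global convergence for quadratic programs when the subproblems overlap sufficiently. In market coupling, overlap would require operators to model their neighbors' systems.

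The closest work is by Pierer von Esch, Völz and Graichen [5]. For a related decomposition, they give a two-variable program on which no scalar damping converges. They restore local convergence by transforming the update with local Hessians and constraint Jacobians. Our negative results hold within the DC model, cover adaptive bus-dependent weights, and come with matching positive results. Our design converges globally and uses boundary quotes only. Augmented Lagrangian methods [6] also converge globally on convex problems, but they add penalty terms to each market's objective.

Several tools are borrowed. The sufficiency proofs for Theorem 1 are in the spirit of best response dynamics in zero-sum games [7] and two-time-scale iterations [8]. The constant in Lemma 2 is that of the secant condition for feedback loops [9]. Lemma 3 is an instance of the monotone-plus-skew structure of optimality conditions [10]. Given that lemma, Theorem 3 follows from the classical analysis of the extragradient method [11, 12, 13].

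## 3 Tieline Quotes and Update Rules

The buses are partitioned into at least two areas $\mathcal N_a$. The whole network is connected, and so is each area. Line $(i,j)$ has susceptance $b_{ij}>0$. Let $\mathcal T_a$ be the set of tielines $(i,j)$ with $i\in\mathcal N_a$, and let $\mathcal T=\bigcup_a\mathcal T_a$, so that each tieline appears in both orientations. The reference bus $r$ lies in area 1. Generation costs are strictly convex and differentiable, and limits may be infinite.

Let $B$ be the weighted Laplacian of the network. Let $W_{ij}=b_{ij}$ on tielines and $W_{ij}=0$ otherwise. The matrix $H=B+W$ is block diagonal by area and positive definite, with nonpositive off-diagonal entries. Its principal submatrices therefore have nonnegative inverses.

### 3.1 Centralized DC-OPF

The centralized problem minimizes generation cost subject to power balance, generator limits, line limits and $\theta_r=0$. Let $S_i(\alpha_i)$ be the profit-maximizing output at bus $i$ at price $\alpha_i$, minus the load. It is nondecreasing. Let $\mathcal P$ be the polyhedron of angles satisfying $\theta_r=0$ and the internal line limits, and let $N_{\mathcal P}$ be its normal cone. The optimality conditions are

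$$B\theta=S(\alpha),\qquad -B\alpha-\sum_{(i,j)\in\mathcal T}\mu_{ij}b_{ij}e_i\in N_{\mathcal P}(\theta). \tag{1}$$

Here the tieline flows respect their limits $\bar T_{ij}$, the capacity prices satisfy $\mu_{ij}=-\mu_{ji}$, and $\mu_{ij}>0$ only if the flow from $i$ to $j$ equals $\bar T_{ij}$.

### 3.2 Decentralized DC-OPF

For each $(i,j)\in\mathcal T_a$, area $a$ is given a posted angle $\theta_{j|i}$ and price $\alpha_{j|i}$ for the far end $j$. It chooses its dispatch and angles $\hat\theta$ to minimize

$$\text{generation cost}-\sum_{(i,j)\in\mathcal T_a}\alpha_{j|i}T_{ij},\qquad T_{ij}=b_{ij}(\hat\theta_i-\theta_{j|i}),$$

subject to its balance equations, its generator and internal line limits, and $\hat\theta_r=0$ if $a=1$. Its *quotes* are the angles $\hat\theta_i$ and the balance multipliers $\hat\alpha_i$. Put $u_i=\sum_jW_{ij}\theta_{j|i}$ and $v_i=\sum_jW_{ij}\alpha_{j|i}$. The quotes of all areas together solve

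$$H\hat\theta-u=S(\hat\alpha),\qquad v-H\hat\alpha\in N_{\mathcal P}(\hat\theta). \tag{2}$$

### 3.3 Inertial Rules

In [1] one angle and one price are posted per bus, so $u=W\theta$ and $v=W\alpha$. We take $\theta_r^0=0$. At iteration $k$ the areas respond to $(\theta^{k-1},\alpha^{k-1})$, and

$$\theta_j^k=(1-\rho_{j,k})\theta_j^{k-1}+\rho_{j,k}\hat\theta_j^k,\qquad \alpha_j^k=(1-\rho'_{j,k})\alpha_j^{k-1}+\rho'_{j,k}\hat\alpha_j^k. \tag{3}$$

For convenience we apply (3) at every bus, although only boundary values affect the quotes.

**Definition 1.** An *inertial rule* is any procedure for choosing the weights in (3) from a fixed interval $[0,\bar\rho]$ with $\bar\rho<1$. It may use the whole history and all private data. It is *uniform* if all weights at iteration $k$ equal a prescribed $\rho_k$, where $\rho_k\to0$ and $\sum_k\rho_k=\infty$.

The mechanism of [1] uses uniform weights, together with a separate update of capacity prices. To isolate averaging, Section 4 takes the tielines to be unlimited. The capacity prices then vanish, and the fixed points of the quote map are exactly the solutions of (1).

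## 4 Convergence Analysis

We consider only systems that satisfy the following assumption. The proof in [1] uses it too, and [4] makes a similar one.

**Assumption (Regularity).** System (1) has a solution. For all posted values, (2) has a unique solution, which is a Lipschitz function of those values.

We use Robinson's theorem [14]: if the graph of a set-valued map $\Phi$ is a finite union of polyhedra, there is a $K$ such that, for every $x_0$ and all $x$ near $x_0$, each point of $\Phi(x)$ lies within $K\|x-x_0\|$ of $\Phi(x_0)$. For quadratic costs, existence and uniqueness in (2) therefore imply the Lipschitz property. In particular, regularity holds if costs are quadratic and every bus has a generator without limits.

In all counterexamples below, each area can serve its own load, as [1] requires.

### 4.1 The Spectrum Without Congestion

Call a system *linear* if it has no limits and each $S_i$ is affine with slope $s_i>0$. Put $B_\nu=H-\nu W$. Since $H\pm W$ are positive semidefinite, $B_\nu$ is invertible for complex $|\nu|<1$. On this disc define

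$$\chi_r(\nu)=\sum_i s_i\,\big[(B_\nu^{-1})_{ir}\big]^2.$$

Call the reference $r$ *unstable* if $\chi_r$ has a zero $\nu\ne0$ with $\operatorname{Re}(1/\nu)>1$.

**Lemma 1.** *In a linear system the quote map is affine, and its eigenvalues of modulus greater than one are the reciprocals of the nonzero zeros of $\chi_r$. If $r$ is unstable, every uniform rule diverges from almost every start.*

*Proof.* By (2), an eigenvector $(\theta,\alpha)$ with eigenvalue $1/\nu$ is a nonzero solution of
$$B_\nu\alpha=ce_r,\qquad B_\nu\theta=\operatorname{diag}(s)\alpha,\qquad \theta_r=0$$
for some scalar $c$. Necessarily $c\ne0$, and the first two equations give $\theta_r=c\chi_r(\nu)$. This proves the first claim.

Let $\lambda$ be an eigenvalue with $\operatorname{Re}\lambda>1$. At iteration $k$, the pairing of the error with a left eigenvector is multiplied by $1+\rho_k(\lambda-1)$. The product of the moduli of these factors is infinite. ∎

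The criterion has a probabilistic form. Start a random walk at bus $i$, choosing lines in proportion to their susceptances. Let $N$ count its tieline crossings before it reaches $r$, and put $\varphi_i(\nu)=\mathbb E_i[\nu^N]$. Conditioning on the first step gives

$$\varphi_r=1,\qquad (B_\nu\varphi)_i=0\quad(i\ne r). \tag{4}$$

So $\varphi$ is a nonzero multiple of $B_\nu^{-1}e_r$, and $\chi_r$ has the same zeros as $\sum_is_i\varphi_i(\nu)^2$. The square reflects a round trip: a price change spreads from $r$ to bus $i$, and the resulting power returns to $r$.

**Lemma 2.** *Suppose a simple path from $r$ to $j$ contains $m\ge2$ tielines, and $s_j/s_r>\sec^{2m}(\pi/2m)$. For suitable susceptances and sufficiently small slopes at the other buses, $r$ is unstable.*

*Proof.* Let the path have $n$ lines. Give the $t$-th line from $r$ susceptance $\epsilon^t$, and every line off the path $\epsilon^{n+1}$. As $\epsilon\to0$, the walk from $j$ goes straight to $r$ with probability tending to one. Hence $\varphi_j\to\nu^m$ uniformly on the disc. The function $s_r+s_j\nu^{2m}$ vanishes at
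$$1/\nu=(s_j/s_r)^{1/2m}e^{\mathrm i\pi/2m},$$
whose real part exceeds one. Since $|\varphi_i|\le1$ for all $i$, Hurwitz's theorem gives a nearby zero when $\epsilon$ and the other slopes are small. ∎

### 4.2 The Interfaces on Which Averaging Works

An *interface* consists of the areas, the tielines with their end buses, and the reference bus. A system on that interface specifies everything else: further buses, internal lines, all susceptances, loads, generators and limits. A rule is *reliable* on an interface if it converges to a solution of (1) for every system on it and from every start.

**Definition 2.** An interface is a *hub* if every tieline ends at $r$. It is a *proxy interface* if $r$ is the only boundary bus of area 1 and any two tielines of the same area share an end.

Every hub is a proxy interface. So is every interface in which each area trades through a single bus, that of area 1 being $r$.

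**Theorem 1.** *Suppose the tielines are unlimited.*

*(a) A uniform rule is reliable if and only if the interface is a hub.*

*(b) A reliable inertial rule exists if and only if the interface is a proxy interface. In that case it suffices to use weights $\rho_k\to0$ with $\sum_k\rho_k=\infty$ for the price at $r$, and weight $1/2$ for everything else.*

*Proof.* Sufficiency in both parts and necessity in (b) are proved in the appendix. For necessity in (a), it remains to treat a proxy interface that is not a hub. Some tieline then has both ends outside area 1. Make every area a complete graph, take a shortest path from $r$ to this tieline, and append the tieline. The path contains at least two tielines, so Lemmas 1 and 2 apply. ∎

The two failures have different causes. On a proxy interface, the reference price overreacts to delayed responses, and slowing that one price is enough. On any other interface, a congested line can force an area to amplify its neighbor's angle error whatever the prices are.

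### 4.3 The Choice of the Reference Bus

**Theorem 2.** *Suppose no line has a flow limit.*

*(a) Suppose the supply curves are defined at all prices, the difference quotients of $S_r$ are at least $s_r$, and those of $S_i$ are at most $s_i$ for $i\ne r$. If $s_r>\sum_{i\ne r}s_i$, every uniform rule converges from every start, on every interface. So does the iteration without inertia.*

*(b) For every $c<1$ there is a linear system with $s_r>c\sum_{i\ne r}s_i$ in which $r$ is unstable.*

*(c) There is a linear system in which every choice of the reference bus is unstable.*

*Proof.* (a) We may assume all $s_i>0$. For real $\nu$ near 1, deleting row and column $r$ from $B_\nu$ leaves a positive definite matrix with nonnegative inverse. Thus (4) defines $\varphi(\nu)$ there, with $\varphi(1)=\mathbf 1$. Fix such a $\nu>1$ with $\varphi>0$ and $\sum_{i\ne r}s_i\varphi_i^2<s_r$.

Define $\tau$ by $\tau_r=0$ and $(B_\nu\tau)_i=s_i\varphi_i$ for $i\ne r$. Then $\tau_i>0$ for $i\ne r$. By (4) and symmetry, $\varphi^\top B_\nu\tau=0$, so
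$$-(B_\nu\tau)_r=\sum_{i\ne r}s_i\varphi_i^2<s_r.$$

Measure all variables from the optimum. Suppose $|\alpha|\le c\nu\varphi$ and $|\theta|\le c\nu\tau$ componentwise, with $c>0$. Put $t=\max\{c,|\hat\alpha_r|\}$. In the rows $i\ne r$ we have $H\hat\alpha=W\alpha$ and $H\varphi=\nu W\varphi$, so $|\hat\alpha|\le t\varphi$. In the same rows,
$$|(H\hat\theta)_i|\le t\nu(W\tau)_i+ts_i\varphi_i=t(H\tau)_i,$$
so $|\hat\theta|\le t\tau$. The balance at $r$ now gives
$$s_r|\hat\alpha_r|\le|(H\hat\theta-W\theta)_r|\le-t(B_\nu\tau)_r<ts_r.$$
Hence $t=c$. The quote map therefore shrinks a weighted maximum norm of the error by the factor $1/\nu$. Iteration $k$ shrinks it by $1-\rho_k(1-1/\nu)$, which proves convergence.

(b) Apply Lemma 2 to a path of $m+1$ single-bus areas, and note that $\sec^{2m}(\pi/2m)\to1$.

(c) See the appendix. ∎

## 5 A Convergent Design for Market Coupling

We now restore the tieline limits and post values separately on each tieline. Let $z=(\theta_{j|i},\alpha_{j|i})_{(i,j)\in\mathcal T}$. In any fixed units, use the inner product that weights both coordinates indexed by $(i,j)$ by $b_{ij}$. Define

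$$F(z)=\big(\alpha_{i|j}-\hat\alpha_i,\ \ \hat\theta_i-\theta_{i|j}\big)_{(i,j)\in\mathcal T},\qquad Z=\{z:\ b_{ij}|\theta_{i|j}-\theta_{j|i}|\le\bar T_{ij}\ \text{for all }(i,j)\}.$$

A step along $-F$ crosses the two mismatches. If an area quotes a price above the one posted for its bus, the far angle rises and more power flows in. If it quotes an angle above the posted one, the price paid for its exports falls.

**Lemma 3.** *The map $F$ is monotone. The set $Z^*=\{z\in Z:-F(z)\in N_Z(z)\}$ is nonempty. At each of its points the quotes solve (1), with $\mu_{ij}=\hat\alpha_j-\alpha_{j|i}$.*

*Proof.* Let $\Delta$ denote the difference between two sets of posted values or quotes. In $\langle\Delta F,\Delta z\rangle$, the products of posted values cancel between $(i,j)$ and $(j,i)$. What remains is
$$\Delta v^\top\Delta\hat\theta-\Delta u^\top\Delta\hat\alpha=(\Delta v-H\Delta\hat\alpha)^\top\Delta\hat\theta+(H\Delta\hat\theta-\Delta u)^\top\Delta\hat\alpha.$$
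Both terms are nonnegative by (2), because $N_{\mathcal P}$ and $S$ are monotone.

A point $z\in Z$ lies in $Z^*$ exactly when $\theta_{j|i}=\hat\theta_j$ and $\alpha_{j|i}=\hat\alpha_j-\mu_{ij}$ for some $\mu$ satisfying the conditions after (1). Substituting these values turns (2) into (1). Conversely, a solution of (1) defines such a point by the same formulas, since the solution of (2) is unique. ∎

Let $\Pi$ be the projection onto $Z$, which clips one angle difference per tieline. The design uses two rounds of quotes per iteration:

$$y^k=\Pi\big(z^{k-1}-\rho_kF(z^{k-1})\big),\qquad z^k=\Pi\big(z^{k-1}-\rho_kF(y^k)\big). \tag{5}$$

**Theorem 3.** *Let $L$ be a Lipschitz constant of $F$. Suppose $0<\rho_k\le1$, $\limsup_k\rho_kL<1$ and $\sum_k\rho_k^2=\infty$. On every interface and from every $z^0\in Z$, the sequence (5) converges to a point of $Z^*$. If costs are quadratic and $\rho_k$ is constant, convergence is geometric.*

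The choice $\rho_k=k^{-1/2}$ requires no information about the areas.

*Proof.* For monotone $L$-Lipschitz $F$ and $z^*\in Z^*$, the extragradient inequality [12, Lemma 12.1.10] states that
$$\|z^k-z^*\|^2\le\|z^{k-1}-z^*\|^2-(1-\rho_k^2L^2)\|z^{k-1}-y^k\|^2.$$
Put $R(z)=z-\Pi(z-F(z))$, whose zero set is $Z^*$. For $z\in Z$, the ratio $\|z-\Pi(z-\rho d)\|/\rho$ is nonincreasing in $\rho$ [15]. So for some $c>0$ and all large $k$,

$$\|z^k-z^*\|^2\le\|z^{k-1}-z^*\|^2-c\rho_k^2\|R(z^{k-1})\|^2. \tag{6}$$

The sequence is thus bounded, and $\liminf\|R(z^k)\|=0$. Some cluster point lies in $Z^*$, and taking it as $z^*$ in (6) proves convergence.

With quadratic costs, $R$ is piecewise affine. Robinson's theorem applied to $R^{-1}$ gives $\operatorname{dist}(z,Z^*)\le K\|R(z)\|$ when $R(z)$ is small. By (6), $\operatorname{dist}(z^k,Z^*)$ eventually decreases geometrically, and the distance to the limit is at most twice as large. ∎

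## 6 Toy Examples

### 6.1 Five Buses and One Congested Line

Area 1 has buses 1 and 2, and area 2 has buses 3, 4 and 5. The reference is bus 1. There are generators at buses 1 and 5, arbitrary loads at those two buses, and a load of 14 at bus 2.

| Line | 1–2 | 1–3 (tie) | 2–4 (tie) | 3–4 | 3–5 | 4–5 |
|---|---|---|---|---|---|---|
| Susceptance | 1 | 1 | 1 | 1 | 3 | 2 |

The only limit is $|f|\le1$ on the flow $f=\hat\theta_3-\hat\theta_4$. The balances at buses 2, 3 and 4 are
$$2\hat\theta_2=\theta_4-14,\qquad 4\hat\theta_4+5f=3\hat\theta_5,\qquad 3\hat\theta_4-\theta_2-f=2\hat\theta_5.$$
Hence $\hat\theta_4=3\theta_2+13f$. In terms of $x=1-\theta_2$ and $y=16-\theta_4$, every feasible response satisfies
$$\hat x=y/2,\qquad \hat y\ge3x.$$

A feasible operating point has $\hat x=x$ and $\hat y=y$, so $x,y\le0$. The flat start $\theta=0$ has $x,y>0$, and averaging then never decreases $\min\{x,y/2\}$. Under common weights, $\sqrt6\,x+y$ grows at iteration $k$ by at least the factor $1+(\sqrt{3/2}-1)\rho_k$. The angles diverge, contrary to [1, Theorem 1]. The argument uses no prices, so the capacity prices of [1] cannot change it.

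**Remark 1 (Momentum and preconditioning).** Choose quadratic costs for which the limit binds with a positive multiplier. Near the optimum, $\hat\theta=C\theta+\text{const}$ with $\det(I-C)=-1/2$. Exchanging the susceptances of lines 3–5 and 4–5 gives $\hat\theta_4=-2\theta_2-14f$ and, with the limit again binding, $\det(I-C)=2$.

Consider any rule that updates the angles and a memory vector $\omega$ by adding $K(\hat\theta-\theta,\omega)$, for a fixed matrix $K$. Its iteration matrix $Q$ satisfies $\det(I-Q)=\kappa\det(I-C)$, with $\kappa$ depending only on the rule. In one of the two systems this determinant is nonpositive, so $Q$ has a real eigenvalue at least one. No such rule stabilizes both systems. This is the determinant test of integral control [16].

### 6.2 Three Buses and No Congestion

Join three single-bus areas in a path with unit susceptances and slopes $s=(1,4,80)$. With the reference at bus 1,
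$$\sum_is_i\varphi_i(\nu)^2=\frac{4+81\nu^4}{(2-\nu^2)^2}.$$
So $\frac32(1\pm\mathrm i)$ are eigenvalues, and every uniform rule diverges from almost every start. With the reference at bus 2, every uniform rule converges by Theorem 1. With the reference at bus 3, it converges by Theorem 2.

**Remark 2.** In the IEEE test system simulated in [1], every area has at least two boundary buses, so no reference makes it a proxy interface. The convergence reported there depends on the data used.

## 7 Conclusions

Averaging boundary quotes with a common weight is reliable only when all tielines meet at the reference bus. Unequal weights extend this exactly to proxy interfaces. Moving the reference can repair an uncongested system, but not always. The quotes nevertheless carry enough information on every interface, provided each mismatch corrects the other variable. We have treated convergence only, and have not analyzed incentive transfers along the iterates of (5).

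## 8 Appendix

### 8.1 Preliminary results

Consider a proxy interface. Let $w_{aa'}$ be the total susceptance between areas $a$ and $a'$, and let $d_a=\sum_{a'}w_{aa'}$. Define
$$\Theta_a=\frac1{d_a}\sum_{(i,j)\in\mathcal T_a}b_{ij}\theta_i,\qquad \Lambda_a=\frac1{d_a}\sum_{(i,j)\in\mathcal T_a}b_{ij}\alpha_i.$$
Then $\Theta_1=0$. Write $\xi=\Lambda_1=\alpha_r$ and $J=\sum_aw_{1a}\Theta_a$.

**Proposition 1.** *The quotes depend only on $(\Theta,\Lambda)$. There are nondecreasing Lipschitz functions $\psi$ and $\sigma_a$ such that $\hat\xi=-\psi(J)$ and, for $a\ne1$,*

$$d_a\hat\Lambda_a=\sum_{a'}w_{aa'}\Lambda_{a'},\qquad d_a\hat\Theta_a=\sum_{a'}w_{aa'}\Theta_{a'}+\sigma_a(\hat\Lambda_a). \tag{7}$$

*Proof.* The tielines of an area are pairwise intersecting edges of a bipartite graph, so they have a common near end or a common far end. A neighbor $a'$ of $a$ thus either has one boundary bus or is tied only to $a$. In both cases, the sum of $b_{ij}\theta_j$ over the tielines from $a$ to $a'$ is $w_{aa'}\Theta_{a'}$, and likewise for prices. These sums determine $u$ and $v$ in area $a$.

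For $a\ne1$, the set $\mathcal P$ is invariant under a common shift of the area's angles. Summing the second condition in (2) over $\mathcal N_a$ gives the first equation in (7). Because of the common end, the area's feasible dispatches do not depend on the posted angles. Up to a constant, its revenue is $\hat\Lambda_a$ times its total export. That export is therefore a nondecreasing function $\sigma_a(\hat\Lambda_a)$, which gives the second equation.

Area 1 must import $J$ at bus $r$. Its marginal cost there is nonincreasing in $J$ and independent of the posted prices. Regularity makes all these functions Lipschitz. ∎

### 8.2 Proof of sufficiency in Theorem 1

Measure all variables from an optimum, so that $\psi(0)=\sigma_a(0)=0$. Let $\sigma=\sum_{a\ne1}\sigma_a$, and let $L$ be a Lipschitz constant of both $\sigma$ and $\psi$. It suffices to show that the quotes tend to zero, since the weights have divergent sums.

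*Hubs.* Here the quotes depend only on $(\xi,J)$. By (7), this pair moves by $\rho_kd$, where $d=(-\psi(J)-\xi,\ \sigma(\xi)-J)$. Let
$$U=\frac12(\xi^2+J^2)+\frac L2\Big(\int_0^\xi\sigma+\int_0^J\psi\Big).$$
Using $\sigma^2\le L\xi\sigma$ and $\psi^2\le LJ\psi$, we obtain
$$\nabla U\cdot d=-\xi^2-J^2-\xi\psi+J\sigma-\tfrac L2(\xi\sigma+J\psi)\le-\tfrac12(\xi^2+J^2).$$
The function $U$ has a Lipschitz gradient and is comparable to $\xi^2+J^2$. Hence $U_k\le(1-c\rho_k+K\rho_k^2)U_{k-1}$ for constants $c,K>0$, and $U_k\to0$.

*Proxy interfaces.* Let $Y=(\Lambda_a,\Theta_a)_{a\ne1}$. By connectivity, the substochastic matrix $(w_{aa'}/d_a)_{a,a'\ne1}$ has spectral radius below one, so it is a contraction in some norm. The system (7) is triangular. For small $\kappa>0$, the update of $Y$ with weight $1/2$ is therefore a contraction in the norm $\|\Lambda\|+\kappa\|\Theta\|$, with a factor $q<1$ independent of $\xi$.

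Its fixed point $\bar Y(\xi)$ is Lipschitz in $\xi$. There $\Lambda_a=\xi$, and summing (7) over $a\ne1$ gives $J=\sigma(\xi)$. Put $E_k=\|Y^k-\bar Y(\xi^k)\|$. Since $\psi(\sigma(\xi))=t\xi$ for some $t\in[0,L^2]$, there is a $K>0$ such that for large $k$,
$$|\xi^k|\le(1-\rho_k)|\xi^{k-1}|+K\rho_kE_{k-1},\qquad E_k\le qE_{k-1}+K\rho_k\big(|\xi^{k-1}|+E_{k-1}\big).$$
For large $k$, the quantity $|\xi^k|+E_k/(2K)$ thus shrinks by at least the factor $1-\rho_k/2$, and so tends to zero. ∎

### 8.3 Proof of necessity in Theorem 1(b)

Fix $\bar\rho\in(0,1)$ and an interface that is not a proxy interface. We construct a system and an open set of starts from which no choice of weights converges.

*The system.* Make each area a complete graph on the buses named in the interface. We need a tieline $(j,j')\in\mathcal T_a$, a line $(i,i')$ disjoint from it with $i\in\mathcal N_a$, and a simple path $r=h_0,\dots,h_n=i'$ avoiding $i$, $j$ and $j'$.

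If area 1 has a tieline $(j,j')$ with $j\ne r$, add a bus $i$ to area 1 and take $i'=r$ and $n=0$. Otherwise some area $a\ne1$ has two disjoint tielines. Take a shortest path from $r$ to $\mathcal N_a$ and stop it at its last outside bus $i'$. No earlier bus on it is tied to area $a$. If one of the two tielines ends at $i'$, use that pair. If neither does, take any $(i,i')\in\mathcal T_a$ together with one of the two that misses $i$.

Add a bus $g$ to area $a$, joined to $i$ and $j$. Set
$$b_{ii'}=b_{jj'}=b_{ij}=b_{jg}=1,\qquad b_{ig}=2,\qquad b_{h_{t-1}h_t}=\epsilon^{t-n-1},$$
and give all other lines susceptance $\epsilon$. There are no loads. The only generators are at $r$ and $g$, each with cost $P^2$. The only limit is $|f|\le1$, where $f=\hat\theta_i-\hat\theta_j$. The optimum is $\theta=0$.

Write $x=\theta_j$, $y=\theta_{j'}$ and $M=\max\{\|\theta\|_\infty,|\hat\theta_g|\}$. At a bus without a generator, the quoted angle is a weighted average of neighboring angles, quoted inside the area and posted outside it. The maximum principle gives $\|\hat\theta\|_\infty\le M$. The balances at $i$ and $j$ read
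$$3\hat x+4f-\theta_{i'}-2\hat\theta_g=O(\epsilon M),\qquad 2\hat x-f-y-\hat\theta_g=O(\epsilon M),$$
with constants depending only on the interface. Together with the balance at $j'$, they give, up to errors $O(\epsilon M)$,

$$\hat x=2y-\theta_{i'}+6f,\qquad \hat\theta_g=3y-2\theta_{i'}+11f,\qquad \hat y=x. \tag{8}$$

*Regularity.* For fixed posted values, the balances outside $\{r,g\}$ make $\hat\theta$ an affine function of $\hat\theta_g$. Let $\zeta$ be its derivative. Then $\zeta_r=0$, the vector $H\zeta$ is nonzero and supported on $\{r,g\}$, and (8) gives $\zeta_i-\zeta_j=1/11+O(\epsilon)\ne0$. So $\hat\theta_g$ ranges over a nonempty compact interval, on which the objective is strictly convex. The angles and dispatch are unique.

The difference $\beta$ of two multiplier vectors vanishes at $r$ and $g$, and satisfies $H\beta=c_1e_r+c_2(e_i-e_j)$. Pairing with $\zeta$ gives $c_2=0$, and pairing with $\beta$ then gives $\beta=0$. The system is regular by Robinson's theorem.

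*An invariant set.* First consider the exact responses $\hat x=2y$ and $\hat y=x$. The weight pairs $(\bar\rho,0)$ and $(0,\bar\rho)$ for $(x,y)$ move the ratio $x/y$ toward 2 and toward 1, respectively. The pair $(\bar\rho,\bar\rho)$ acts on the ratio monotonically, sending 1 to $1+\bar\rho$ and 2 to $2/(1+\bar\rho)$. We can thus fix $\delta\in(0,1/4)$ so that all three maps send $[1-\delta,2+\delta]$ into its interior.

By compactness, this persists when $\hat x$ and $\hat y$ have errors of at most $\eta y$, for some $\eta>0$. The update is affine in the weights, so the convex cone $(1-\delta)y\le x\le(2+\delta)y$ is then preserved by all weights in $[0,\bar\rho]^2$.

Put $m=\min\{2x/3,y\}$, and let $\mathcal K$ be the set of posted angles with
$$m\ge1/\epsilon,\quad (1-\delta)y\le x\le(2+\delta)y,\quad \|\theta\|_\infty\le7m,\quad |\theta_{h_t}|\le t\sqrt\epsilon\,m\ \ (0\le t\le n).$$
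It has nonempty interior in $\{\theta_r=0\}$, and $m\le y\le2m$ on it.

Let $\theta\in\mathcal K$ and let $\epsilon$ be small. By (8), $|\hat\theta_g|\le6m+O(\sqrt\epsilon\,M)$. This forces $M\le7m$, and hence $\|\hat\theta\|_\infty\le7m$. The average defining $\hat\theta_{h_t}$ puts weight $1-O(\epsilon)$ on $h_{t-1}$, so induction gives $|\hat\theta_{h_t}|\le t\sqrt\epsilon\,m$. Finally, (8) gives
$$\hat x=2y+O(\sqrt\epsilon\,m),\qquad \hat y=x+O(\epsilon m).$$
The cone is therefore preserved. Also $2\hat x/3\ge m$ and $\hat y\ge m$, so averaging does not decrease $m$. All four conditions persist. The iterates never leave $\mathcal K$, whatever the prices and weights, and so they stay away from the optimum. ∎

### 8.4 Proof of Theorem 2(c)

*Step 1: three nodes.* Let $B_0$ be the Laplacian of the path 1–2–3 with unit weights. Put $\gamma=(2,\eta,1)$ and $s=(1,\delta,\delta)$. For $\operatorname{Re}p>0$ define
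$$G(p)=(B_0+p\operatorname{diag}\gamma)^{-1},\qquad \Xi_h(p)=\sum_{h'}s_{h'}G_{hh'}(p)^2.$$
We claim that for suitable $\delta,\eta>0$, each $\Xi_h$ takes a negative value $-c_h$ in this half-plane.

At $\delta=\eta=0$ we have $\Xi_h=G_{h1}^2$, where
$$G_{21}=\frac{p+1}{p(4p+3)},\qquad G_{31}=\frac1{p(4p+3)}.$$
As $p$ runs along the unit circle from 1 to $\mathrm i$, both arguments move from 0 to below $-\pi/2$. Thus $\Xi_2$ and $\Xi_3$ take negative values. By Hurwitz's theorem, this persists for all small $\delta$ and $\eta$.

Fix such a $\delta\in(0,1)$, put $p=w/\eta$, and let $\eta\to0$. Then $pG_{11}\to1/2$, $G_{21}/G_{11}\to1/(2+w)$ and $G_{31}/G_{11}\to0$. Locally uniformly on $\operatorname{Re}w>0$,
$$\eta^{-2}\,\Xi_1(w/\eta)\to\frac1{4w^2}\Big(1+\frac{\delta}{(2+w)^2}\Big).$$
Along the same arc, the limit does not vanish and its argument moves from 0 to below $-\pi$. So $\Xi_1$ also takes a negative value for small $\eta$.

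*Step 2: splitting the nodes.* Attach $n$ leaves to each node $h$ by lines of reactance $X_h=\sqrt{c_hn/s_h}$. Remove $\gamma_h$ and $s_h$ from $h$ and divide them equally among its leaves. Put
$$\phi_h=(1+pX_h\gamma_h/n)^{-1},\qquad \tilde G=\big(B_0+p\operatorname{diag}(\phi_h\gamma_h)\big)^{-1}.$$
Let $G'$ and $\Xi'$ be defined for the enlarged network as $G$ and $\Xi$ were. For leaves $\ell$ of $h$ and $\ell'$ of $h'$, elimination gives
$$G'_{\ell\ell'}=\phi_h\phi_{h'}\tilde G_{hh'}+X_h\phi_h\mathbf 1_{\{\ell=\ell'\}}.$$
As $n\to\infty$, we have $X_h/n\to0$ and $\phi_h\to1$, while $s_hX_h^2/n=c_h$. Hence $\Xi'_\ell\to\Xi_h+c_h$ locally uniformly. For large $n$, every $\Xi'_\ell$ has a zero $p_\ell$ with $\operatorname{Re}p_\ell>0$.

Now eliminate the three original nodes by Kron reduction. This leaves a connected Laplacian $B'$ on the leaves, and the leaf block of $G'$ is $(B'+p\operatorname{diag}\gamma')^{-1}$, where $\gamma'$ lists the leaves' shares of $\gamma$.

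*Step 3: the power system.* Let the leaves form one area with internal Laplacian $B'$. Join each leaf $\ell$ to a new single-bus area $\bar\ell$ by a tieline of susceptance $K\gamma'_\ell$. For now give the new buses slope zero. The Schur complement of $B_\nu$ on the leaves is $B'+K(1-\nu^2)\operatorname{diag}\gamma'$, so
$$\chi_\ell(\nu)=\Xi'_\ell\big(K(1-\nu^2)\big),\qquad \chi_{\bar\ell}(\nu)=\nu^2\chi_\ell(\nu).$$
Both functions vanish at
$$1/\nu=(1-p_\ell/K)^{-1/2}=1+p_\ell/(2K)+O(K^{-2}),$$
whose real part exceeds one for large $K$. Neither vanishes identically, since both are positive on $(0,1)$. By Hurwitz's theorem, the zeros persist when the new buses receive small positive slopes. The resulting system is linear, and every one of its buses is an unstable reference. ∎
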